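\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\df}{\nabla\! f}
\newcommand{\opt}{y_{\mathrm{opt}}}
\newcommand{\vcat}{\mathsf{vcat}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbmat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\minimize}{minimize}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
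\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{rem}{Remark}

\title{A Short Convergence Proof for Distributed Optimization\\
over Jointly-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Van Scoy and Lessard, by which two small linear matrix
inequalities (LMIs) certify the convergence rate of a distributed optimization
algorithm over a $B$-connected network. We read one of the LMIs as saying that
a function is \emph{concave}. A single application of Jensen's inequality to
the agents' errors then shows that the Lyapunov function decreases, with no
change of basis across the network and no Kronecker products. The proof is
self-contained and obtains the same rate from the same LMIs, under a weaker
fixed-point hypothesis. The algorithm DIGing satisfies the weaker hypothesis,
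though not the one originally printed.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Networks of processors, sensors, or robots often have to reach a common
decision from data that no single member holds. The standard model for this
task is the \emph{distributed optimization problem}
\begin{equation}\label{problem}
  \minimize_{y\in\real^d}\ \sum_{i=1}^n f_i(y),
\end{equation}
in which only agent $i$ has access to $f_i:\real^d\to\real$. When links appear
and disappear, the network may be disconnected at every instant and yet mix
information over each window of $B$ steps. Such a network is called
\emph{jointly connected}, or \emph{$B$-connected}.

Nedi\'c, Olshevsky, and Shi~\cite{DIGing} proved that the algorithm DIGing
converges linearly in this setting. A separate line of work, rooted in
dissipativity and robust control~\cite{Willems,LRP}, certifies rates for whole
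classes of algorithms by solving LMIs. Sundararajan, Van Scoy, and
Lessard~\cite{SVL} did so for networks that are connected at every step. Van
Scoy and Lessard~\cite[Theorem~1]{VSL} then treated all $B$, using a
\emph{consensus LMI} and a \emph{disagreement LMI} whose sizes do not depend
on $n$ or $d$.

The proof in~\cite{VSL} is the only proof of that theorem known to us. It
completes the consensus direction to an orthonormal basis of $\real^n$ and
tests one of the LMIs along each basis vector. It then assembles the results
into two inequalities between Kronecker-structured forms, adds them, and refers
to two propositions of~\cite{SVL} for the signs of the remaining terms. The
same orthogonal change of variables is used in the performance estimation
approach of Colla and Hendrickx~\cite{CH}.

In this note, we replace that construction by Jensen's inequality. Our
contributions are as follows.
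\begin{itemize}
  \item \textbf{Simplicity.} We evaluate the LMIs only at the agents' own
  errors and at their average, and the decrease of the Lyapunov function is the
  single line~\eqref{eq:key}. All that we need from the network is that gossip
  preserves means and shrinks variances, which we also prove.
  \item \textbf{Full strength.} The algorithm form, the assumptions on the
  functions and the network, the LMIs, and the rate are those of~\cite{VSL}.
  Our fixed-point hypothesis is implied by theirs.
\end{itemize}

The LMIs, the virtual signal, the construction of the fixed point, and the
Lyapunov function (up to a factor $1/n$) are taken from~\cite{VSL,SVL}. What
changes is the argument that this function decreases. The gap in Jensen's
inequality has been used before, by Touri and Nedi\'c~\cite{TN}, as a Lyapunov
function for pure averaging dynamics. Here we take the gap of the entire
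disagreement LMI, including its gradient terms.

Section~\ref{sec:setup} recalls the setting, Section~\ref{sec:analysis}
explains the idea and states the theorem, and Section~\ref{sec:DIGing} treats
DIGing. The proofs are in the Appendix.

\smallskip\noindent\textbf{Notation.}
Let $\one\in\real^n$ be the all-ones vector, let $\Pi=\frac1n\one\one^\tp$, and
let $\vcat$ stack its arguments vertically. The Frobenius inner product and
norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the spectral norm is
$\|\cdot\|_2$. For symmetric $M\succeq0$, put
$\|\zeta\|_M^2=\tr(\zeta^\tp M\zeta)$. A \emph{family} $e=(e_1,\dots,e_n)$
consists of one matrix per agent, all of the same size. For a function
$\varphi$ and a matrix $T\in\real^{n\times n}$, we write
\[
  \E\,\varphi(e)=\frac1n\sum_{i=1}^n\varphi(e_i),\qquad
  \Var_M(e)=\E\|e\|_M^2-\|\E e\|_M^2,\qquad
  (Te)_i=\sum_{j=1}^nT_{ij}\,e_j .
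\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem setup}\label{sec:setup}

This section restates the model of~\cite{VSL}.

\subsection{Objective function}

Points of $\real^d$ and gradients are written as rows. Let $\opt$ be the
minimizer in~\eqref{problem}.

\begin{assumption}\label{ass:f}
Every $f_i$ is continuously differentiable, and there are constants $0<m\le L$
such that, for all $i$ and $y$, the differences $\tilde y=y-\opt$ and
$\tilde u=\df_i(y)-\df_i(\opt)$ obey the sector bound
\[
  \langle \tilde u-m\tilde y,\ L\tilde y-\tilde u\rangle\ge0 .
\]
\end{assumption}

\subsection{Communication network}

Communication at time $k$ is described by a \emph{gossip matrix}
$W(k)\in\real^{n\times n}$, which need be neither symmetric nor nonnegative.

\begin{assumption}\label{ass:W}
There are an integer $B\ge1$ and a number $\sigma\in[0,1)$ for which the
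following hold at all times $k\ge0$.
\begin{enumerate}
  \item \textbf{Sparsity:} $W_{ij}(k)\ne0$ only if agent $i$ hears from agent
  $j$ at time $k$.
  \item \textbf{Weight balance:} $W(k)\one=W(k)^\tp\one=\one$.
  \item \textbf{Spectrum:} $\|W(k)-\Pi\|_2\le1$.
  \item \textbf{Joint spectrum:} $\|W(k+B-1)\cdots W(k)-\Pi\|_2\le\sigma^B$.
\end{enumerate}
\end{assumption}

\subsection{Algorithm}

Agent $i$ stores $x_i(k)\in\real^{s\times d}$, queries its gradient at
$y_i(k)\in\real^{1\times d}$, and transmits $z_i(k)\in\real^{c\times d}$. A
\emph{trajectory} is any sequence that satisfies, for all $i$ and all $k\ge0$,
\begin{subequations}\label{alg}
\begin{gather}
  \bmat{x_i(k+1)\\y_i(k)\\z_i(k)}=G\bmat{x_i(k)\\u_i(k)\\v_i(k)},\qquad
  G=\bmat{A&B_u&B_v\\C_y&D_{yu}&D_{yv}\\C_z&D_{zu}&D_{zv}},\label{alg1}\\
  u_i(k)=\df_i(y_i(k)),\label{alg2}\\
  v(k)=W(k)\,z(k),\label{alg3}\\
  F_x\,\E x(k)+F_u\,\E u(k)=0.\label{alg4}
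\end{gather}
\end{subequations}
The last equation records any invariant imposed by the initialization. The
fixed-point conditions of~\cite{VSL} are
\begin{equation}\label{eq:old}
  \mathsf{null}\bmat{A-I&B_v\\C_z&D_{zv}-I\\F_x&0}
  \cap\,\mathsf{row}\bmat{C_y&D_{yv}}\ne\{0\},\qquad
  \bmat{B_u\\D_{yu}\\D_{zu}}\in\mathsf{col}\bmat{A-I\\C_y\\C_z}.
\end{equation}
We ask only for vectors $p,q\in\real^s$ and $r\in\real^c$ with
\begin{equation}\label{eq:new}
  G\bmat{p\\0\\r}=\bmat{p\\1\\r},\qquad
  G\bmat{q\\1\\0}=\bmat{q\\0\\0},\qquad F_x\,p=0 .
\end{equation}

\begin{prop}\label{prop}
If~\eqref{eq:old} holds, then~\eqref{eq:new} has a solution. Any solution
of~\eqref{eq:new} gives a fixed point
\begin{equation}\label{eq:star}
  y_i^\star=\opt,\qquad u_i^\star=\df_i(\opt),\qquad
  x_i^\star=p\,\opt+q\,u_i^\star,\qquad z_i^\star=v_i^\star=r\,\opt
\end{equation}
of~\eqref{alg}, for every sequence of weight-balanced gossip matrices.
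\end{prop}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An analysis by concavity}\label{sec:analysis}

We begin with the idea of the proof, and then give the LMIs and the theorem.

\subsection{Motivation}

An inequality $Y\preceq0$ says that the form $\zeta\mapsto\tr(\zeta^\tp Y\zeta)$
is nonpositive. It also says that this form is concave, and the second reading
suits a network better. Let $\eta_i$ list the errors of agent $i$ over a window
of $B$ steps, and define the \emph{Jensen gap} of a function $\varphi$ by
\begin{equation}\label{eq:J}
  J(\varphi)=\E\,\varphi(\eta)-\varphi(\E\eta).
\end{equation}
The gap is linear in $\varphi$, and $J(\varphi)\le0$ when $\varphi$ is concave.

The disagreement LMI therefore bounds a gap, while the consensus LMI bounds a
value at the mean $\E\eta$. Both contain the same gradient term $g$. When the
two bounds are added, this term contributes $J(g)+g(\E\eta)=\E\,g(\eta)$, which
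is nonnegative agent by agent. Every other term of the disagreement LMI is a
multiple of a squared norm, and the gap of a squared norm is a variance.

\subsection{Main result}

Fix $\rho>0$. Throughout, $\ell$ ranges over $\{0,\dots,B-1\}$.

\paragraph{Map from basis to iterates.}
Let $b=s-c+B(2c+1)$. Split the $b\times b$ identity into block rows,
\begin{equation}\label{eq:basis}
  I_b=\vcat\bigl(\bx(0),\,\bu(0),\dots,\bu(B-1),\,\bv(0),\dots,\bv(B-1),\,
  \bw(2),\dots,\bw(B)\bigr),
\end{equation}
of heights $s$, $1$, $c$, $c$ for the letters $\bx$, $\bu$, $\bv$, $\bw$,
respectively. The remaining matrices are defined by
\begin{equation}\label{eq:maps}
  \bmat{\bx(\ell+1)\\\by(\ell)\\\bz(\ell)}
  =G\bmat{\bx(\ell)\\\bu(\ell)\\\bv(\ell)},\qquad
  \bw(0)=\bz(0),\qquad \bw(1)=\bv(0).
\end{equation}

\paragraph{Quadratic forms.}
The argument of the Lyapunov function and its successor are selected by
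\begin{align*}
  \bxi&=\vcat\bigl(\bx(0),\bu(0),\dots,\bu(B-2),\bv(0),\dots,\bv(B-2)\bigr),\\
  \bxi_+&=\vcat\bigl(\bx(1),\bu(1),\dots,\bu(B-1),\bv(1),\dots,\bv(B-1)\bigr).
\end{align*}
The unknowns of the LMIs are scalars $\lambda(\ell)\ge0$ and symmetric matrices
$P,Q\succ0$ of order $s+(c+1)(B-1)$, $R\succeq0$ of order $c$, and
$S(\ell)\succeq0$ of order $2c$. For $\zeta\in\real^{b\times d}$ and
$M\in\{P,Q\}$, set
\begin{align*}
  \Delta_M(\zeta)&=\|\bxi_+\zeta\|_M^2-\rho^2\,\|\bxi\zeta\|_M^2,\\
  g(\zeta)&=2\sum_\ell\lambda(\ell)\,
    \bigl\langle \bu(\ell)\zeta-m\,\by(\ell)\zeta,\
    L\,\by(\ell)\zeta-\bu(\ell)\zeta\bigr\rangle,\\
  h(\zeta)&=\sigma^{2B}\|\bw(0)\zeta\|_R^2-\|\bw(B)\zeta\|_R^2
    +\sum_\ell\left(
      \left\|\bmat{\bz(\ell)\\\bw(\ell)}\zeta\right\|_{S(\ell)}^2
     -\left\|\bmat{\bv(\ell)\\\bw(\ell+1)}\zeta\right\|_{S(\ell)}^2\right).
\end{align*}

\paragraph{Consensus LMI.}
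Let the columns of $\Psi$ be a basis of the common nullspace of the matrices
\begin{equation}\label{eq:null}
  F_x\bx(\ell)+F_u\bu(\ell),\qquad \bv(\ell)-\bz(\ell),\qquad
  \bw(\ell+1)-\bw(\ell)\qquad(0\le\ell<B).
\end{equation}
The first LMI is
\begin{equation}\label{lmi:X}
  X\preceq0,\quad\text{where $X=X^\tp$ is defined by}\quad
  \tr(\omega^\tp X\omega)=(\Delta_P+g)(\Psi\omega).
\end{equation}

\paragraph{Disagreement LMI.}
The second LMI, which uses the same $\lambda(\ell)$, is
\begin{equation}\label{lmi:Y}
  Y\preceq0,\quad\text{where $Y=Y^\tp$ is defined by}\quad
  \tr(\zeta^\tp Y\zeta)=(\Delta_Q+g+h)(\zeta).
\end{equation}
These are the matrices $X$ and $Y$ of~\cite{VSL}. The form $g$ is the term
written there with $M_0=\sbmat{-2mL&L+m\\L+m&-2}$, and $h$ collects the terms
written there with the block-diagonal weights $\sbmat{\sigma^{2B}R&0\\0&-R}$
and $\sbmat{S(\ell)&0\\0&-S(\ell)}$.

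\begin{thm}[Van Scoy and Lessard]\label{thm}
Let Assumptions~\ref{ass:f} and~\ref{ass:W} hold, and let the algorithm
satisfy~\eqref{eq:old} or, more generally,~\eqref{eq:new}. Suppose
that~\eqref{lmi:X} and~\eqref{lmi:Y} have a common solution for some $\rho>0$.
Then each trajectory of~\eqref{alg} admits a constant $\gamma>0$ with
\[
  \|x_i(k)-x_i^\star\|\le\gamma\,\rho^k
  \qquad\text{for all $i$ and all $k\ge0$},
\]
where $x_i^\star$ is the optimal fixed point~\eqref{eq:star}.
\end{thm}

\begin{rem}
We correct three small slips in~\cite{VSL}. The definition of $\Psi$ there also
lists $\bv(B)$, $\bz(B)$, and $\bw(B+1)$, which are undefined, so we stop at
$\ell=B-1$. The virtual signal $w$ is initialized there only at time zero,
whereas the last two identities in~\eqref{eq:maps} require restarting it in each
window. Finally, the constant $\gamma$ given there tends to zero if all LMI
variables are scaled down; the condition number in it should be the reciprocal
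of the smallest eigenvalue.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Case study: DIGing}\label{sec:DIGing}

The difference between~\eqref{eq:old} and~\eqref{eq:new} matters for the
example studied in~\cite{VSL}. With stepsize $\alpha$,
DIGing~\cite{DIGing,QuLi} updates an estimate $\theta_i$ and a gradient tracker
$t_i$ by
\begin{align*}
  \theta_i(k+1)&=(W(k)\theta(k))_i-\alpha\,t_i(k),\\
  t_i(k+1)&=(W(k)t(k))_i+\df_i(\theta_i(k+1))-\df_i(\theta_i(k)),
\end{align*}
starting from $t_i(0)=\df_i(\theta_i(0))$. The realization in~\cite{VSL} has
state $x_i=\vcat(\theta_i,t_i,\df_i(\theta_i))$ and
\[
  G=\left[\begin{array}{ccc|c|cc}
    0&-\alpha&0&0&1&0\\
    0&0&-1&1&0&1\\
    0&0&0&1&0&0\\\hline
    0&-\alpha&0&0&1&0\\\hline
    1&0&0&0&0&0\\
    0&1&0&0&0&0
  \end{array}\right],\qquad F_x=\bmat{0&1&-1},\qquad F_u=0 .
\]
The row space in~\eqref{eq:old} is spanned by $(0,-\alpha,0,1,0)$. The inner
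product of this vector with the first row $(-1,-\alpha,0,1,0)$ of
$\bmat{A-I&B_v}$ is $1+\alpha^2\ne0$, so~\eqref{eq:old} fails for every
stepsize.

On the other hand,~\eqref{eq:new} holds with $p=(1,0,0)^\tp$, $q=(0,0,1)^\tp$,
and $r=(1,0)^\tp$. Theorem~\ref{thm} thus gives
$\|\theta_i(k)-\opt\|\le\gamma\rho^k$ whenever the LMIs are feasible. Since the
LMIs are unchanged, this justifies their use for DIGing in~\cite{VSL}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix}

\noindent\textbf{Proof of Proposition~\ref{prop}.}
A nonzero vector in the row space of $\bmat{C_y&D_{yv}}$ is not annihilated by
that row. The first condition in~\eqref{eq:old} therefore supplies $\vcat(p,r)$
after rescaling, and the second supplies $-q$.

Given~\eqref{eq:new}, multiply its first identity on the right by $\opt$ and
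its second by $u_i^\star$. Their sum is~\eqref{alg1}. Equation~\eqref{alg2}
holds by definition,~\eqref{alg3} because $W(k)\one=\one$, and~\eqref{alg4}
because $F_xp=0$ and, by optimality, $\E u^\star=0$.\hfill\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm}.}
For a weight-balanced matrix $T$, a family $e$, and $M\succeq0$, we have
\begin{equation}\label{eq:gossip}
  \E(Te)=\E e,\qquad \Var_M(Te)\le\|T-\Pi\|_2^2\,\Var_M(e).
\end{equation}
The equality is $\one^\tp T=\one^\tp$. For scalar $e_i$ and $M=1$, the variance
is $\frac1n\|e-\Pi e\|^2$, and the inequality follows from
$Te-\Pi Te=(T-\Pi)(e-\Pi e)$. Summing the scalar case over the entries of
$M^{1/2}e_i$ gives the general case.

Let a tilde denote the difference between the trajectory and the fixed
point~\eqref{eq:star}. These errors satisfy the linear equations~\eqref{alg1},
\eqref{alg3}, and~\eqref{alg4}. Define
\begin{gather*}
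  \xi_i(k)=\vcat\bigl(\tilde x_i(k),\,\tilde u_i(k),\dots,\tilde u_i(k+B-2),\,
  \tilde v_i(k),\dots,\tilde v_i(k+B-2)\bigr),\\
  V(k)=\|\E\xi(k)\|_P^2+\Var_Q(\xi(k)).
\end{gather*}
Fix $k$. Put $w(0)=\tilde z(k)$ and $w(\ell+1)=W(k+\ell)\,w(\ell)$, so that
$w(1)=\tilde v(k)$. Stack $\tilde x_i(k)$, the $\tilde u_i(k+\ell)$, the
$\tilde v_i(k+\ell)$, and $w_i(2),\dots,w_i(B)$ into $\eta_i$, in the
order~\eqref{eq:basis}. By~\eqref{alg1} and~\eqref{eq:maps}, each bold matrix
reads off its namesake: $\by(\ell)\eta_i=\tilde y_i(k+\ell)$,
$\bw(\ell)\eta_i=w_i(\ell)$, and so on. In particular, $\bxi\eta_i=\xi_i(k)$
and $\bxi_+\eta_i=\xi_i(k+1)$. With $J$ as in~\eqref{eq:J}, we have three
inequalities.
\begin{itemize}
  \item[(a)] $\E\,g(\eta)\ge0$, since each $g(\eta_i)\ge0$ by
  Assumption~\ref{ass:f}.
  \item[(b)] $(\Delta_P+g)(\E\eta)\le0$ by~\eqref{lmi:X}, since the
  matrices~\eqref{eq:null} annihilate $\E\eta$ by~\eqref{alg4} and the equality
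  in~\eqref{eq:gossip}.
  \item[(c)] $J(h)\ge0$. Indeed, with $T=W(k+B-1)\cdots W(k)$ and
  $e_i(\ell)=\vcat(\tilde z_i(k+\ell),w_i(\ell))$,
  \begin{align*}
    J(h)={}&\bigl[\sigma^{2B}\Var_R(w(0))-\Var_R(Tw(0))\bigr]\\
    &+\sum_\ell\bigl[\Var_{S(\ell)}(e(\ell))
      -\Var_{S(\ell)}(W(k+\ell)\,e(\ell))\bigr],
  \end{align*}
  and each bracket is nonnegative by~\eqref{eq:gossip} and
  Assumption~\ref{ass:W}.
\end{itemize}
By~\eqref{lmi:Y}, the function $\Delta_Q+g+h$ is concave. Jensen's inequality
and (b) now give
\begin{equation}\label{eq:key}
  0\ \ge\ J(\Delta_Q+g+h)+(\Delta_P+g)(\E\eta)
  \ =\ \underbrace{J(\Delta_Q)+\Delta_P(\E\eta)}_{V(k+1)-\rho^2V(k)}
  +\,\E\,g(\eta)+J(h).
\end{equation}
By (a) and (c), $V(k+1)\le\rho^2V(k)$, and this holds for every $k$.

Choose $\varepsilon>0$ with $P,Q\succeq\varepsilon I$. Since
$\Var_{Q-\varepsilon I}\ge0$,
\[
  \frac{\varepsilon}{n}\|\tilde x_i(k)\|^2\le\varepsilon\,\E\|\xi(k)\|^2
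  =\varepsilon\|\E\xi(k)\|^2+\varepsilon\Var_I(\xi(k))
  \le V(k)\le\rho^{2k}V(0).
\]
Any $\gamma>\sqrt{nV(0)/\varepsilon}$ therefore has the required
property.\hfill\qed

\begin{rem}
Step~\eqref{eq:key} does not use the fact that the functions are quadratic.
Replace $\|\cdot\|_P^2$, $\|\cdot\|_Q^2$, $g$, and $h$ by arbitrary real
functions, in $V$ as well as in $\Delta_P$ and $\Delta_Q$. If $\Delta_Q+g+h$ is
concave and (a)--(c) hold, the same line still gives $V(k+1)\le\rho^2V(k)$.
Summation over an orthonormal basis, by contrast, relies on the forms being
quadratic.
\end{rem}

\end{document}
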